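# Self-Stabilizing Approximate Equilibrium Play in Large Populations without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents who are matched uniformly at random to play an unknown two-player game, and who observe nothing except their own payoffs. They exchange no messages, share no clock or randomness, and start in arbitrary states. For every $k$ and $\varepsilon$ we give one finite-state update rule, independent of $n$, that works in every symmetric game with $k$ strategies and payoffs in $[0,1]$. If $n\ge\mathrm{poly}(k/\varepsilon)$, then the equilibrium gap of the population's current strategy distribution, averaged over any window of $\mathrm{poly}(k/\varepsilon)$ interactions per agent, is at most $\varepsilon$ in expectation. The rule uses $O(k^2\log(k/\varepsilon))$ bits. Its local computation, which includes solving a $k\times k$ game, is not counted. The result extends to arbitrary bimatrix games between two populations, at a cost quasi-polynomial in $k$ for fixed $\varepsilon$. For noisy payoffs, we show that $\Omega(\log(1/\varepsilon))$ bits and $\Omega(k/\varepsilon^2)$ interactions per agent are necessary, and that the time average cannot be replaced by a prescribed time independent of $n$. The main idea is to turn any movement of the payoffs into a clock on which all agents agree.

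## 1 Introduction

Whether a population can find an equilibrium by experience alone is a question as old as the Nash equilibrium. In the *mass-action* interpretation of his thesis [Nas50], Nash considers participants who are drawn at random from large populations, need not know the game, and accumulate empirical information about their own pure strategies. He observes that if the strategy frequencies are stable, then they form an equilibrium. He gives no process that leads there.

The population protocol model [AAD+06] makes this question quantitative. Alistarh, Chatterjee, Karrabi and Lazarsfeld [ACKL24] brought games into this model and defined *distributional equilibria*. For a class of repeated prisoner's dilemma games, they related the number of states of an agent, the convergence time and the approximation error. They asked for dynamics for other games, and for the corresponding trade-offs in general.

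We answer this question for all symmetric two-player games, under the weakest feedback in their setting: each agent sees only its own payoff. The main obstacle is coordination. A mixture of two equilibria is usually not an equilibrium, so the agents must agree on which one to play. They must also experiment together, since an agent who experiments alone learns only how its strategies perform against the current population. Our agents cannot see each other's states or actions. A private counter does not tell them the time either, because it starts at an arbitrary value.

We show that the payoffs themselves provide the required coordination. If the agents respond to their payoffs and the payoffs stand still, then the population is near equilibrium. If the payoffs move, then everybody observes the same motion, and this motion can serve as a clock.

### 1.1 Problem Setting

#### 1.1.1 Payoff-Only Dynamics

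A symmetric game is a matrix $A\in[0,1]^{k\times k}$ with $k\ge2$. Each of $n$ agents holds a pure strategy in $[k]=\{1,\dots,k\}$. In each step, a uniformly random pair of agents meets. If they hold $i$ and $j$, they receive payoffs in $[0,1]$, drawn afresh from a fixed distribution with means $A_{ij}$ and $A_{ji}$. Deterministic payoffs are a special case. We speak of *Bernoulli payoffs* when the two payoffs are independent and lie in $\{0,1\}$.

**Definition 1.1.** A *payoff-only dynamics* consists of a finite set of states, each labelled with a strategy, and a randomized map from (state, payoff) to state. After a meeting, each participant applies this map to its own state and its own payoff, using private randomness.

#### 1.1.2 Stabilization to Distributional Equilibrium

Let $\Delta_k$ be the probability simplex, and let $\mu^\tau\in\Delta_k$ list the fractions of agents holding each strategy after $\tau$ steps. The *gap* of $x\in\Delta_k$ is
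$$\Psi_A(x)=\max_i\,(Ax)_i-x^\top Ax .$$
In the terminology of [ACKL24], $x$ is an *$\varepsilon$-approximate distributional equilibrium* ($\varepsilon$-DE) if $\Psi_A(x)\le\varepsilon$.

**Definition 1.2.** A dynamics is *$(\varepsilon,T)$-stabilizing*, for a given game and population size $n$, if from every initial assignment of states,
$$\mathbb E\Big[\frac1{nT}\sum_{\tau=0}^{nT-1}\Psi_A(\mu^\tau)\Big]\le\varepsilon .$$

The gap is evaluated before averaging, so the definition concerns the distribution actually played at each step. By the Markov property, the bound holds in every window of $nT$ steps, whatever happened before. It also gives $\mathbb E\,\Psi_A(\mu)\le\varepsilon$ under every stationary distribution. If a dynamics is $(\varepsilon^2,T)$-stabilizing, then the expected fraction of steps in a window at which $\mu^\tau$ is not an $\varepsilon$-DE is at most $\varepsilon$.

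We ask two questions.

- *(Q1): Is there a single payoff-only dynamics that stabilizes in every game, with memory and time $T$ independent of $n$?*
- *(Q2): How must the memory and time grow with $k$ and $1/\varepsilon$?*

### 1.2 Our Contributions

- **All symmetric games** (Theorem 2.4). We define the *payoff-clock dynamics*. It uses $O(k^2\log(k/\varepsilon))$ bits, and it is $(\varepsilon,\mathrm{poly}(k/\varepsilon))$-stabilizing in every symmetric $k$-strategy game, for every $n\ge\mathrm{poly}(k/\varepsilon)$.

- **All bimatrix games** (Theorem 2.6). The same guarantee holds when two populations play the two roles of an arbitrary game, as in Nash's description. Here the memory, time and minimum population size are quasi-polynomial in $k$ for fixed $\varepsilon$, and polynomial in $1/\varepsilon$ for fixed $k$.

- **Lower bounds** (Theorem 2.7). With Bernoulli payoffs and $\varepsilon\le1/16$, a payoff-only dynamics that works in all symmetric games needs $\Omega(1/\varepsilon)$ states and time $\Omega(k/\varepsilon^2)$. Moreover, no fixed dynamics guarantees a gap below $1/8$ at a prescribed time independent of $n$.

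Thus, for symmetric games with noisy payoffs, the optimal time is $(k/\varepsilon)^{\Theta(1)}$, and for fixed $k$ the optimal memory is $\Theta(\log(1/\varepsilon))$ bits. The degrees of our polynomials are very large, and we have not tried to reduce them. We count interactions and memory, and do not charge for evaluating the transition map.

**Structure of Paper.** Section 1.3 reviews earlier work. Section 2 defines the dynamics, states the results and outlines the argument. Section 3 lists open problems. Complete proofs are in the appendices.

### 1.3 Related Work

**Population protocol dynamics.** The dynamics of [ACKL24] adjusts a generosity parameter according to the opponent's type. Its guarantee concerns the mean of the stationary distribution, in one family of games and under conditions on the parameters. That paper also bounds mixing times, which we do not. Dudek and Kosowski [DK18] construct constant-state oscillators that work from any initial configuration, but their agents read each other's states.

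**Learning in large populations.** The closest model is that of Kash, Friedman and Halpern [KFH09]. Their learners use only payoffs, and the convergence time does not grow with the population. However, the learners work in common stages, and best-reply dynamics must converge in the game. Arieli and Young [AY16] show that better-reply learning with independent shocks can take time exponential in $n$, and that aggregate shocks give bounded time in generic weakly acyclic games. Yongacoglu, Arslan and Yüksel [YAY23] remove synchronization from decentralized Q-learning, again in weakly acyclic games.

**Learning in general games.** Regret testing [FY06, GL07] is payoff-based and spends most of the time near Nash equilibrium in two-player games and in generic games. It runs in common epochs and searches the joint strategy space, which is exponentially large in the number of players. Kakade and Foster [KF08] and Foster and Hart [FH18] obtain approximate Nash play in most periods of every game, in the latter case by a stationary rule with finite memory. There the players compute the same forecast from publicly observed play. To our knowledge, no earlier rule works in all symmetric games from private payoffs and arbitrary unsynchronized states, in time independent of $n$.

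**Impossibility results.** Hart and Mas-Colell [HM03] and Milionis et al. [MPPS23] rule out classes of dynamics that are stationary at equilibria and converge to them. Our agents have memory and may move between equilibria forever, so these results do not apply. Wang [Wan26] constructs continuous dynamics that converge in every game, using access to the entire payoff table.

**Borrowed techniques.** Softmax responses to moving averages of payoffs appear in individual Q-learning [LC05]. Rounding with a common shift, so that nearby estimates give the same answer, is a device from derandomization and replicable learning [SZ99, ILPS22]. Replacing a mixture by rapid alternation is the chattering principle of control theory, and our estimate for quadratic phases is of van der Corput type. The sampling argument in Appendix C is that of [LMM03]. The new ingredients are the clock obtained from payoffs, and the way in which the dynamics passes between having a clock and not having one.

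## 2 Technical Overview

### 2.1 Preliminaries

**Notation.** For real $z$, we write $[z]_0^1$ for its truncation to $[0,1]$ and $\|z\|$ for its distance to the nearest integer. The norm $|\cdot|_\infty$ is entrywise, and $e_j$ is a unit vector. We identify $[0,1)$ with the circle. The softmax map is $\mathrm{sm}(w)_i=e^{w_i}/\sum_je^{w_j}$. For $\beta>0$ it satisfies the standard bounds
$$|\mathrm{sm}(w)-\mathrm{sm}(w')|_1\le2|w-w'|_\infty,\qquad \max_iw_i-\mathrm{sm}(\beta w)\cdot w\le\frac{\ln k}{\beta}.\tag{1}$$

**Parameters.** All parameters are powers of one number $\eta$. We assume that $1/\eta$ is an even integer and that $\eta$ is below a sufficiently small absolute constant. All constants hidden by $O(\cdot)$ are absolute.

| Symbol | Value | Role |
|---|---|---|
| $\delta$ | $\eta^{8}$ | threshold for motion |
| $\kappa$ | $\eta^{9}$ | accuracy of the learned game |
| $\Gamma$ | $\eta^{-23}$ | rate at which the game is learned |
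| $\omega$ | $\eta^{40}$ | accuracy of the clock |
| $N,\ M$ | $\eta^{-100},\ \eta^{-150}$ | frequencies of the clock |
| $R$ | $\eta^{-1000}$ | length of the moving averages |

### 2.2 Payoff-Clock Dynamics

The dynamics is specified by *probes* $c_1,\dots,c_m\in\Delta_k$, which form the columns of a matrix $C$, and by a *solver*
$$\mathsf{Sol}:\{0,\eta,2\eta,\dots,1\}^{k\times m}\to\Delta_m .$$
We require $k,m\le1/\eta$. For symmetric games, the probes are the pure strategies, so $C$ is the identity, and $\mathsf{Sol}$ returns a symmetric Nash equilibrium of its input.

An agent stores a strategy $i$, a flag $f\in\{0,1\}$, and registers
$$v,p\in[0,1]^k,\qquad a\in[0,1],\qquad Q\in[0,1]^{k\times m},$$
whose entries are multiples of $R^{-2}$. The register $v$ is a moving average of the payoff vector, and $p$ is a moving average of $v$. Hence $v-p$ is the velocity of $p$. The register $a$ averages the *motion indicator*
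$$\chi(v-p)=\big[\,|v-p|_\infty/\delta-1\,\big]_0^1 .$$
Column $j$ of $Q$ estimates the payoff vector when the population plays $c_j$.

From its registers, the agent computes a *phase* $\theta$ and a *share* $\lambda$:
$$\theta=N\Big(\|Ma\|^2+\sum_{l=1}^k\|Mp_l\|^2\Big)\bmod 1,\qquad\lambda=[\,a/\eta-2\,]_0^1 .\tag{2}$$

The share is the part of the circle used for coordinated play. For $s\in[0,1)$, put
$$W_Q(s)=\begin{cases}e_j&\text{if }(j-1)\eta/m\le s<j\eta/m,\ \ j\in[m],\\ \mathsf{Sol}\big(\eta\lfloor Q/\eta+s\rfloor\big)&\text{if }\eta\le s<1,\end{cases}$$
where the shift and the floor act on each entry. Let $b(Q)=Q\int_0^1W_Q(s)\,ds\in[0,1]^k$. The agent's *schedule* is the function on the circle given by
$$S(\varphi)=\begin{cases}C\,W_Q(\varphi/\lambda)&\text{if }0\le\varphi<\lambda,\\ \mathrm{sm}\big(\eta^{-2}(p-\lambda\,b(Q))\big)&\text{if }\lambda\le\varphi<1.\end{cases}\tag{3}$$

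We call $[\lambda(j-1)\eta/m,\ \lambda j\eta/m)$ *probe slot $j$*, and $[\lambda,1)$ the *response slot*. The term $\lambda b(Q)$ removes from $p$ the payoffs that the agent attributes to coordinated play. Finally, the agent's *target* is the mixed strategy
$$\sigma=\frac1\omega\int_0^\omega S(\theta+\varphi)\,d\varphi .$$

**Definition 2.1 (Payoff-Clock Dynamics).** On receiving payoff $r$, an agent does the following.

1. It forms the estimate $\hat u=(k/\eta)\,f\,r\,e_i$.
2. Using the old register values on all right-hand sides, it sets
$$v\leftarrow v+\frac{\hat u-v}R,\qquad p\leftarrow p+\frac{v-p}R,\qquad a\leftarrow a+\frac{\chi(v-p)-a}R .$$
If its old phase lies in its old probe slot $j$, it also sets $Q_{\cdot j}\leftarrow Q_{\cdot j}+\Gamma(\hat u-Q_{\cdot j})/R$. Every entry is then truncated to $[0,1]$ and rounded down to a multiple of $R^{-2}$.
3. With probability $\eta$, it sets $f=1$ and draws $i$ uniformly. Otherwise it sets $f=0$ and draws $i$ from its new target.

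The new strategy therefore has law $\tilde\sigma$, where we write $\tilde x=(1-\eta)x+\eta\mathbf 1/k$.

#### 2.2.1 Analysis setup

We call the agents who run this dynamics *learners*. Each takes part in a given step with probability $q$, where $q=2/n$ for one population and $q=1/n$ for two. We rescale time so that a step lasts $h=q/R$, and we study the horizon $H=2\eta^{-2}$.

Let $\mathcal F_t$ record the initial configuration and all meetings before time $t$, including the flags, strategies and payoffs used in them. It omits the draws from step 3 that have not yet been used. All registers are $\mathcal F_t$-measurable, and the unused draws are conditionally independent with their prescribed laws.

Let $x(t)$ be the average of the learners' targets. For a given learner, let $u^\circ(t)$ be the mean of its estimate $\hat u$, conditional on $\mathcal F_t$ and on its taking part in the next step. We describe the environment by a map $U:\Delta_k\to[0,1]^k$ and an adapted signal $u(t)\in[0,1]^k$ that is constant during each step. Put
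$$\Psi_U(x)=\max_iU_i(x)-x\cdot U(x),$$
and let $G$ be the matrix with columns $U(c_j)$. We use three conditions.

- **(C1)** We have $|U(x)-U(x')|_\infty\le|x-x'|_1/\eta$. Moreover, for every solver input $G'$ with $|G'-G|_\infty\le\eta$, the output $w=\mathsf{Sol}(G')$ satisfies $U(Cw)=Gw$ and $\Psi_U(Cw)\le\varepsilon_0$.
- **(C2)** For every learner and every $t\ge2$, we have $\mathbb E|u^\circ(t)-u(t)|_\infty^2\le1/R$.
- **(C3)** For every $t\ge2$, we have $\mathbb E|u(t)-U(x(t))|_\infty\le\omega$.

By (C1), $\Psi_U$ is $(3/\eta)$-Lipschitz.

We compare the learners with a fictitious *reference agent*, who knows $G$ and sees the realized signal $u$ without noise. Its registers start at zero and solve
$$\dot v^*=u-v^*,\qquad\dot p^*=v^*-p^*,\qquad\dot a^*=\chi(v^*-p^*)-a^* .\tag{4}$$
They stay in $[0,1]$ and are $1$-Lipschitz in time. Define $\theta^*$ and $\lambda^*$ by (2). Let $x^*$ be the value at $\theta^*$ of the schedule (3) built from $\lambda^*$, $p^*$ and $G$. The quantities $\theta^*,\lambda^*,x^*$ are evaluated at the start of each step and held constant during it.

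### 2.3 Equidistribution of the Phase

Divide time into *ticks* of length $1/M$. Each tick consists of a whole number of steps. A tick is *live* if $a^*\ge\eta$ at its start, and *idle* otherwise. In an idle tick $\lambda^*=0$, so the phase is not used. In a live tick, the phase sweeps the circle evenly.

**Proposition 2.2.** For every signal $u$, every live tick and every arc $J$, the fraction of the tick during which $\theta^*\in J$ differs from $|J|$ by at most $\omega$.

The reason is that the point $(p^*,a^*)$ cannot rest during a live tick. Either $p^*$ is moving, or the motion indicator vanishes and $a^*$ is decaying. During one tick this point follows an almost straight line, and along every line the phase (2) is piecewise quadratic with a large leading coefficient. The proof is in Appendix A.

The proposition holds for *every* signal. This matters because the phase determines the play, and the play determines the signal. We never need to solve this feedback loop.

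### 2.4 Stabilization in Symmetric Games

Our main technical result is the following.

**Theorem 2.3.** Under (C1)–(C3), from every initial configuration,
$$\mathbb E\Big[\frac1H\int_0^H\Psi_U(x(t))\,dt\Big]\le\varepsilon_0+O(\eta).$$

**Proof sketch of Theorem 2.3.** There are four steps.

1. The registers $v,p,a$ forget their initial values and average a common signal. So almost all learners agree with the reference agent on the phase and the share.
2. When the share is not negligible, Proposition 2.2 makes the population visit every probe together. Each learner then finds $Q\approx G$.
3. For most shifts $s$, the matrices $Q$ and $G$ round to the same solver input. So the population plays $x^*$ at most times, even though the solver is discontinuous.
4. Coordinated play has a small gap outside the short probe slots. If the response slot contributes a large gap, then $p^*$ differs from the current average payoff and must move. This raises $a^*$, and the response slot disappears once $a^*\ge3\eta$. Below $4\eta$, the register $a^*$ loses at most $4\eta$ per unit of time. Hence such episodes fill only an $O(\eta)$ fraction of the time.

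The full proof is in Appendix B, where we also deduce our main result.

**Theorem 2.4.** For every $k\ge2$ and $\varepsilon\in(0,1)$, there are integers $T,n_0\le(k/\varepsilon)^{O(1)}$ and a payoff-only dynamics with $O(k^2\log(k/\varepsilon))$ bits of state that is $(\varepsilon,T)$-stabilizing for every game $A\in[0,1]^{k\times k}$ and every $n\ge n_0$.

**Remark 2.5.** The theorem also covers populations in which some agents never change strategy, such as the $(\alpha,\beta,\gamma)$ populations of [ACKL24] with payoffs scaled to $[0,1]$. The learners' payoff vector is then affine in their own distribution $\mu$, so it equals $A'\mu$ for some $A'\in[0,1]^{k\times k}$. If there are at least $n_0$ learners, the same proof bounds the average of $\Psi_{A'}$.

### 2.5 Stabilization in Bimatrix Games

Now suppose that there are $n$ row agents and $n$ column agents, and that each step matches a uniformly random agent of each kind. Strategies $(i,j)$ give mean payoffs $A_{ij}$ and $B_{ij}$. In Definition 1.2 we use the gap
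$$\Psi_{A,B}(x,y)=\Big(\max_i(Ay)_i-x^\top Ay\Big)+\Big(\max_j(B^\top x)_j-x^\top By\Big).$$

**Theorem 2.6.** For every $k\ge2$ and $\varepsilon\in(0,1)$, there is a pair of payoff-only dynamics, one for each role, that is $(\varepsilon,T)$-stabilizing for all $A,B\in[0,1]^{k\times k}$ and all $n\ge n_0$. The number of bits, $T$ and $n_0$ are polynomial in $\min\{k^d,(d+1)^k\}$, where $d=O(\varepsilon^{-4}\log^3k)$.

The two populations see different signals, but only one of them needs a clock. The column agents quickly play a softmax response. The row agents then face a single-population problem with a nonlinear map $U$, to which Theorem 2.3 applies. The proof is in Appendix C.

### 2.6 Lower Bounds

**Theorem 2.7.** Consider a payoff-only dynamics with $L$ states, and let the payoffs be Bernoulli.

1. If, for some $n\ge2$, the dynamics is $(\varepsilon,T)$-stabilizing in all symmetric $k$-strategy games, then $L\ge1/(20\varepsilon)$.
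2. If in addition $\varepsilon\le1/16$, then $T\ge k/(768\varepsilon^2)$.
3. Let $k=2$, and fix any dynamics, any integer $T\ge1$ and any common initial state. In some game, $\Psi_A(\mu^{nT})$ converges in probability, as $n\to\infty$, to a limit of at least $1/8$.

The first two parts adapt classical bandit arguments [CH70, ACFS02]. The third uses the well-known fact that equilibria cannot be selected continuously as a function of the game. The proofs are in Appendix D.

## 3 Discussion

A large randomly matched population can spend most of its time near equilibrium in any two-player game, using only private payoffs and starting from any configuration. Several questions remain.

First, our treatment of two populations does not extend to three, since two fast populations can cycle between themselves. It is also open whether polynomial time suffices for two populations.

Second, the clock relies on all learners using the same parameters and interacting at the same rate. A version that tolerates unequal rates, or that has small exponents, would be of interest.

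Third, the dependence of the memory on $k$ is not settled. The cost of local computation, however, seems unavoidable. If the transitions in Theorem 2.4 could be sampled in time $\mathrm{poly}(k/\varepsilon)$, then simulating the population would give a randomized fully polynomial approximation scheme for Nash equilibria, which is a PPAD-hard task [CDT09].

## A Details on the Phase

### A.1 Proof of Proposition 2.2

Write $P=(p^*,a^*)\in\mathbb R^{k+1}$. Let the tick start at $t_0$, and put $V=\dot P(t_0)$. By (4), $|V|_\infty\le1$. If $|v^*-p^*|_\infty>\delta$ at $t_0$, then $|V|_2\ge\delta$. Otherwise $\chi=0$, and the last coordinate of $V$ is $-a^*\le-\eta$. So $|V|_2\ge\delta$ in both cases.

**Reduction to a line.** By (4), each coordinate of $\dot P$ is $(3/\delta)$-Lipschitz. Hence, for $s\in[0,1]$,
$$\big|MP(t_0+s/M)-MP(t_0)-sV\big|_\infty\le\frac2{\delta M}.$$
Define
$$F(s)=N\sum_{l=1}^{k+1}\|MP_l(t_0)+sV_l\|^2 .$$
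The function $\|\cdot\|^2$ is $1$-Lipschitz. So the distance on the circle between $\theta^*(t_0+s/M)$ and $F(s)$ is at most
$$N(k+1)\Big(\frac2{\delta M}+Mh\Big)=O(\eta^{41}).\tag{5}$$
The term $Mh$ accounts for holding $\theta^*$ constant during a step, and we used $h\le1/R$.

**Equidistribution on the line.** For $s\in(0,1)$, each coordinate $MP_l(t_0)+sV_l$ crosses $\mathbb Z+\frac12$ at most once. Thus $[0,1]$ splits into at most $k+2$ intervals, on each of which $F(s)=K(s-s_0)^2+c$ for some $s_0$ and $c$, with
$$K=N|V|_2^2\ge\eta^{-84}.$$
Split each interval further at $s_0$ if necessary. On each resulting piece, the substitution $z=K(s-s_0)^2$ gives
$$\int\big(\mathbf 1_J(F(s))-|J|\big)\,ds=\int\big(\mathbf 1_J(z+c)-|J|\big)\frac{dz}{2\sqrt{Kz}},$$
where $\mathbf 1_J$ is extended periodically.

The range $z\le1$ contributes at most $K^{-1/2}$ in absolute value. On $z\ge1$ the weight is decreasing, and the periodic factor has integral at most $1$ in absolute value over any interval. By the second mean value theorem, this range contributes at most $K^{-1/2}/2$. Summing over the pieces gives a discrepancy of $O(kK^{-1/2})=O(\eta^{41})$, for every arc.

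Apply this bound to $J$ enlarged and shrunk by the distance in (5). The total error is $O(\eta^{41})\le\omega$. ∎

### A.2 Breakpoints of the schedule

Let $Z\subset[0,1]$ consist of the points $j\eta/m$ for $0\le j\le m$, the point $1$, and all $s\in[0,1]$ for which some entry of $G/\eta+s$ is an integer. Then $|Z|=O(\eta^{-2})$, and $W_G$ is constant between consecutive points of $Z$.

For $\rho\ge\omega$, call a step *$\rho$-critical* if it lies in a live tick and $\theta^*$ is within distance $\rho$ of the set $\lambda^*Z$ on the circle.

**Lemma A.1.**

1. In every tick, the fraction of $\rho$-critical steps is $O(\eta^{-2}\rho)$.
2. If $|Q-G|_\infty\le\kappa$, then $W_Q(s)=W_G(s)$ for all $s$ at distance more than $\eta^8$ from $Z$. Moreover, $|b(Q)-b(G)|_\infty=O(\eta^6)$.

*Proof.* During a tick, $\lambda^*$ changes by at most $1/(\eta M)\le\omega$. So at a $\rho$-critical step, the phase lies in one of $|Z|$ fixed arcs of length at most $4\rho$. Proposition 2.2 gives part 1.

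If $Q_{ij}/\eta+s$ and $G_{ij}/\eta+s$ have different floors, then $G_{ij}/\eta+s'$ is an integer for some $s'$ with $|s'-s|\le\kappa/\eta=\eta^8$. Either $s'\in Z$, or $s$ is within $\eta^8$ of $\{0,1\}\subset Z$. This proves the first claim of part 2. It follows that $|b(Q)-b(G)|_\infty\le\kappa+2|Z|\eta^8=O(\eta^6)$. ∎

## B Details on Stabilization

In Sections B.1–B.4 we assume (C1)–(C3).

### B.1 Agreement on the phase

We start with a one-step bound. Suppose that, when its owner takes part in a step, a register $z$ is updated by
$$z\leftarrow z+\gamma(\xi-z)/R$$
and then truncated and rounded. Here $1\le\gamma\le R$ and $\xi\in[0,\eta^{-2}]$. Let $\bar\xi$ be the mean of $\xi$ given $\mathcal F_t$ and participation, and let $y\in[0,1]$ be $\mathcal F_t$-measurable.

Truncation does not increase the distance to $y$, and rounding adds at most $3R^{-2}$ to its square. Participation has probability $hR$. Expanding the square gives
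$$\mathbb E\big[(z(t+h)-y)^2\mid\mathcal F_t\big]\le(z-y)^2+2h\gamma(z-y)(\bar\xi-z)+2h\gamma^2\eta^{-4}/R,\tag{6}$$
where $z=z(t)$. Since $2(z-y)(\bar\xi-z)\le(\bar\xi-y)^2-(z-y)^2$, we also have
$$\mathbb E\big[(z(t+h)-y)^2\mid\mathcal F_t\big]\le(1-h\gamma)(z-y)^2+h\gamma\big((\bar\xi-y)^2+2\gamma\eta^{-4}/R\big).\tag{7}$$

Call a learner *aligned* if $|(p,a)-(p^*,a^*)|_1\le\eta^{300}$. Since $NM=\eta^{-250}$, the values $p,\lambda,\theta$ of an aligned learner are within $\omega$ of the reference values. In an idle tick, an aligned learner has $\lambda=0$.

**Lemma B.1.** At each step with $t\ge1/\eta$, each learner is aligned with probability at least $1-\omega$.

*Proof.* Let $z$ be an entry of $v$, $p$ or $a$, so that $\gamma=1$. The corresponding reference entry satisfies $\dot z^*=\xi^*-z^*$, where $\xi^*$ is $(2/\delta)$-Lipschitz within a step. Thus $z^*(t+h)$ is $\mathcal F_t$-measurable and equals $z^*+h(\xi^*-z^*)+O(h^2/\delta)$.

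Put $e=z-z^*$, and apply (6) with $y=z^*(t+h)$. This gives
$$\begin{aligned}\mathbb E[e(t+h)^2\mid\mathcal F_t]&\le e^2+2he(\bar\xi-\xi^*-e)+O(h\eta^{992})\\&\le(1-h)e^2+h(\bar\xi-\xi^*)^2+O(h\eta^{992}).\end{aligned}$$
We use this recursion three times. For small $\eta$, an initial error decays below $\eta^{1000}$ within time $1/(5\eta)$.

- For an entry of $v$, condition (C2) bounds $\mathbb E(\bar\xi-\xi^*)^2$ by $1/R$. So $\mathbb Ee^2=O(\eta^{992})$ for $t\ge1/(4\eta)$.
- For an entry of $p$, the difference $\bar\xi-\xi^*$ is the error in $v$. So $\mathbb Ee^2=O(\eta^{992})$ for $t\ge1/(2\eta)$.
- For $a$, the function $\chi$ is $(1/\delta)$-Lipschitz, and hence $\mathbb E(\bar\xi-\xi^*)^2=O(k\delta^{-2}\eta^{992})$. So $\mathbb Ee^2=O(\eta^{975})$ for $t\ge1/\eta$.

Therefore $\mathbb E|(p,a)-(p^*,a^*)|_1\le\eta^{400}$, and Markov's inequality finishes the proof. ∎

### B.2 Learning the game

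**Lemma B.2.** For each learner and each step with $t\ge2/\eta$,
$$\Pr\big[\lambda^*(t)\ge\kappa\ \text{ and }\ |Q(t)-G|_\infty>\kappa\big]=O(\eta^6).$$

*Proof.* Choose a tick boundary $t_0$ with $\eta^{11}\le t-t_0\le2\eta^{11}$, and let
$$\mathcal E=\{\lambda^*(t_0)\ge\kappa/2\}\in\mathcal F_{t_0}.$$
The share changes at rate at most $1/\eta$. So $\mathcal E$ contains the event $\{\lambda^*(t)\ge\kappa\}$, and on $\mathcal E$ we have $\lambda^*\ge\kappa/4$ throughout $[t_0,t]$. In particular, on $\mathcal E$ all ticks starting in this window are live, and each reference probe slot has length at least $\eta^{11}/4$.

Fix $i$ and $j$, and let $X=(Q_{ij}-G_{ij})^2$. Let $g$ be the indicator that $\theta^*$ lies in the reference probe slot $j$ and the step is not $4\omega$-critical. Let $g'$ be the indicator that the learner's phase lies in its own probe slot $j$. All sums below range over the steps in $[t_0,t)$. By Proposition 2.2 and Lemma A.1, on $\mathcal E$,
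$$\sum h\Gamma g\ge\Gamma\eta^{11}\big(\eta^{11}/4-O(\eta^{38})\big)\ge\frac1{8\eta}.\tag{8}$$

If $g'=0$, then $X$ does not change. If $g'=1$, we apply (7) with $\gamma=\Gamma$ and $y=G_{ij}$. Since $X$ and $|u_i-G_{ij}|$ are at most $1$, in both cases
$$\mathbb E[X(t'+h)\mid\mathcal F_{t'}]\le(1-h\Gamma g)X(t')+h\Gamma\zeta,\tag{9}$$
where
$$\zeta=3\cdot\mathbf 1\{g'\ne g\}+2g\,|u-U(c_j)|_\infty+2|u^\circ-u|_\infty^2+\eta^{900}.$$

Work on $\mathcal E$, and consider a step that is not $4\omega$-critical. An aligned learner then has $g'=g$, and if $g=1$ its target is exactly $c_j$. Let $\nu$ be the fraction of learners who are not aligned. When $g=1$, condition (C1) gives
$$|u-U(c_j)|_\infty\le|u-U(x)|_\infty+2\nu/\eta .$$
By Lemma A.1, Lemma B.1, (C2) and (C3), the average of $\mathbb E[\mathbf 1_{\mathcal E}\zeta]$ over the window is therefore $O(\eta^{38})$. Hence
$$\sum h\Gamma\,\mathbb E[\mathbf 1_{\mathcal E}\zeta]=O(\eta^{26}).$$

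To iterate (9), define the weights
$$\Lambda(t')=\exp\Big(\min\Big\{\sum_{t_0\le t''<t'}h\Gamma g(t''),\ \frac1{8\eta}\Big\}\Big).$$
The weight $\Lambda(t'+h)$ is $\mathcal F_{t'}$-measurable, and $\Lambda(t'+h)(1-h\Gamma g(t'))\le\Lambda(t')$. Multiply (9) by $\mathbf 1_{\mathcal E}\Lambda(t'+h)$, take expectations and sum. We obtain
$$\mathbb E[\mathbf 1_{\mathcal E}\Lambda(t)X(t)]\le1+e^{1/(8\eta)}\,O(\eta^{26}).$$
By (8), $\Lambda(t)=e^{1/(8\eta)}$ on $\mathcal E$. Thus $\mathbb E[\mathbf 1_{\mathcal E}X(t)]=O(\eta^{26})$. Markov's inequality and a union bound over the entries give probability $O(km\,\eta^{26}/\kappa^2)=O(\eta^6)$. ∎

### B.3 Following the reference agent

**Lemma B.3.** We have $\mathbb E\int_{2/\eta}^H|x(t)-x^*(t)|_1\,dt=O(\eta^4H)$.

*Proof.* By convexity, it suffices to prove the bound with the target $\sigma$ of a fixed learner in place of $x$. We discard three kinds of steps:

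- those that are $4\eta^8$-critical;
- those at which the learner is not aligned;
- those at which the event of Lemma B.2 occurs.

By Lemmas A.1, B.1 and B.2, the expected fraction of discarded steps is $O(\eta^6)$. At each remaining step, one of the following cases applies.

*The tick is idle.* Then $\lambda=\lambda^*=0$, and (1) gives $|\sigma-x^*|_1\le2\eta^{-2}\omega$.

*The tick is live and $\theta^*\ge\lambda^*$.* The phase $\theta^*$ is farther than $4\eta^8$ from both ends of the response slot. So $[\theta,\theta+\omega]$ lies in the learner's response slot. If $\lambda^*\ge\kappa$, then Lemma A.1 gives $|b(Q)-b(G)|_\infty=O(\eta^6)$. If $\lambda^*<\kappa$, then $\lambda^*|b(Q)-b(G)|_\infty\le\kappa$. In both cases
$$|\lambda b(Q)-\lambda^*b(G)|_\infty=O(\eta^6),$$
and (1) gives $|\sigma-x^*|_1=O(\eta^4)$.

*The tick is live and $\theta^*<\lambda^*$.* Then $\lambda^*>4\eta^8>\kappa$, so $|Q-G|_\infty\le\kappa$. The point $s^*=\theta^*/\lambda^*$ is farther than $4\eta^8$ from $Z$. For $\varphi\in[0,\omega]$, the point $s=(\theta+\varphi)/\lambda$ satisfies $|s-s^*|=O(\omega/\kappa)\le\eta^8$. By Lemma A.1, $W_Q(s)=W_G(s)=W_G(s^*)$. Hence $\sigma=x^*$. ∎

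### B.4 The gap of the reference agent

The argument in this subsection is deterministic. Divide $[0,H]$ into *blocks* of length $\ell=\eta^6$, each a union of ticks. Call a block *clean* if the average of $|u-U(x^*)|_\infty$ over it is at most $\eta^2$.

**Lemma B.4.** For every signal $u$,
$$\frac1H\int_0^H\Psi_U(x^*(t))\,dt\le\varepsilon_0+O(\eta)+(\text{fraction of blocks that are not clean}).$$

*Proof.* Fix a block. Let $\lambda_0$ and $p_0$ be the values of $\lambda^*$ and $p^*$ at its start, and put
$$y=\mathrm{sm}\big(\eta^{-2}(p_0-\lambda_0b(G))\big),\qquad\bar u=\lambda_0b(G)+(1-\lambda_0)U(y).$$
During the block, $p^*$ moves by at most $\eta^6$ and $\lambda^*$ by at most $\eta^5$. By (1), the strategy in the response slot stays within $O(\eta^3)$ of $y$. Its payoff vector and its gap therefore stay within $O(\eta^2)$ of $U(y)$ and $\Psi_U(y)$.

**Averages over a tick.** We claim that, over every tick of the block,
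$$\operatorname{avg}U(x^*)=\bar u+O(\eta^2),\qquad\operatorname{avg}\Psi_U(x^*)\le\varepsilon_0+(1-\lambda_0)\Psi_U(y)+O(\eta).\tag{10}$$
In an idle tick this is immediate, because $\lambda^*=0$ and $\lambda_0\le\eta^5$.

In a live tick, the points $\lambda^*Z$ cut the circle into $O(\eta^{-2})$ arcs, whose endpoints move by at most $\omega$. By Proposition 2.2, the phase spends in each arc a fraction of the tick equal to the arc's initial length, up to $O(\omega)$. By (C1) and the definition of $G$, we have $U(CW_G(s))=GW_G(s)$ for all $s$, and the integral of this over $s$ is $b(G)$. Also, $\Psi_U(CW_G(s))$ is at most $\varepsilon_0$ for $s\ge\eta$, and at most $1$ otherwise. This proves (10).

**Good blocks.** We have
$$p_0-\lambda_0b(G)=(1-\lambda_0)U(y)+(p_0-\bar u).$$
So the second bound in (1) gives
$$(1-\lambda_0)\Psi_U(y)\le\eta^2\ln k+2|p_0-\bar u|_\infty .$$
Call the block *good* if $\lambda_0=1$ or $|p_0-\bar u|_\infty\le\eta$. By (10), the average gap in a good block is at most $\varepsilon_0+O(\eta)$.

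**The other clean blocks create motion.** Suppose that the block is clean but not good. Then $a^*<3\eta$ at its start, so $a^*<4\eta$ throughout it. Moreover, $|\bar u_i-p_{0,i}|>\eta$ for some $i$. Let $D=v_i^*-p_i^*$. By (4),
$$\dot D=u_i-p_i^*-2D .$$

Suppose that $|D|\le2\delta$ at two times $t_1<t_2$ of the block with $t_2-t_1\ge\ell/2$. Since $D$ is $2$-Lipschitz, we have $|D|=O(\ell)$ on the whole block. Integrate $\dot D$ from $t_1$ to $t_2$, using cleanness and (10). The two incomplete ticks contribute $O(1/M)$, so
$$D(t_2)-D(t_1)=(t_2-t_1)(\bar u_i-p_{0,i})+O(\eta^2\ell).$$
In absolute value, the left side is at most $4\delta=4\eta^2\ell$, while the right side is at least $\eta\ell/2-O(\eta^2\ell)$. This is impossible for small $\eta$. Hence $|D|>2\delta$, and so $\chi=1$, on at least half of the block.

**Such blocks are rare.** The Lipschitz function $\min\{a^*,4\eta\}$ has derivative $(\chi-a^*)\mathbf 1\{a^*<4\eta\}$ almost everywhere. Integrating gives
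$$\int_0^H\chi\cdot\mathbf 1\{a^*<4\eta\}\,dt\le4\eta+4\eta H .$$
So the blocks that are clean but not good have total length at most $8\eta(H+1)=O(\eta H)$. Since $\Psi_U\le1$, the lemma follows. ∎

### B.5 Proof of Theorem 2.3

The interval $[0,2/\eta]$ is an $\eta$ fraction of the horizon. On the rest, (C1), (C3) and Lemma B.3 show that the expected average of $|u-U(x^*)|_\infty$ is $O(\eta^3)$. By Markov's inequality, the expected fraction of blocks that are not clean is $O(\eta)$.

Lemma B.4 now bounds the expected average of $\Psi_U(x^*)$ by $\varepsilon_0+O(\eta)$. Since $\Psi_U$ is $(3/\eta)$-Lipschitz, Lemma B.3 lets us replace $x^*$ by $x$ at a further cost of $O(\eta)$. ∎

### B.6 Proof of Theorem 2.4

Let $1/\eta=2\lceil ck/\varepsilon\rceil$ for a large absolute constant $c$, and let $n\ge n_0=R$. Take $m=k$ and $c_j=e_j$. Let $\mathsf{Sol}(G')$ be a fixed point of $\Delta_k$ with $\Psi_{G'}=0$, that is, a symmetric equilibrium of $G'$ chosen once and for all. One exists by Nash's theorem. Put
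$$U(x)=A\tilde x,\qquad u(t)=U(x(t)).$$
Then $U(x)=Gx$, where $G\in[0,1]^{k\times k}$ and $|G-A|_\infty\le\eta$. Changing a matrix by $\eta$ in each entry changes every gap by at most $2\eta$. So (C1) holds with $\varepsilon_0=2\eta$. Condition (C3) holds trivially.

For (C2), call an agent *stale* if it has not yet taken part in a step. An agent is stale at time $t$ with probability $(1-q)^{t/h}\le e^{-Rt}$. Let $\nu_0$ be the fraction of stale agents.

Given $\mathcal F_t$, the agents' current flags and strategies are independent across agents, and the strategy of a non-stale agent has law $\tilde\sigma$. For a non-stale learner, $u^\circ$ is therefore $A$ times the average law of the other agents' strategies. Hence
$$|u^\circ-u|_\infty\le\eta^{-2}\,\mathbf 1\{\text{the learner is stale}\}+O(\nu_0+1/n).\tag{11}$$
For $t\ge1$, the mean square of the right side is at most $1/R$. This gives (C2).

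The same conditional independence shows that, for $t\ge1$,
$$\mathbb E|\mu^{t/h}-x(t)|_1\le\sqrt{k/n}+2e^{-R}+2\eta=O(\eta).\tag{12}$$
The function $\Psi_A$ is $3$-Lipschitz and is within $2\eta$ of $\Psi_U$. So Theorem 2.3 bounds the expected average of $\Psi_A(\mu^\tau)$ over the first $H/h=nR\eta^{-2}$ steps by $O(\eta)$. This is at most $\varepsilon$ when $c$ is large. We take $T=R\eta^{-2}$.

Finally, an agent stores a strategy, a flag and $k^2+2k+1$ numbers of $O(\log R)$ bits each. This is $O(k^2\log(k/\varepsilon))$ bits. ∎

## C Details on Bimatrix Games

We prove Theorem 2.6 with error $O(\varepsilon)$. Rescaling $\varepsilon$ then gives the statement.

**The dynamics.** Put
$$\beta=\lceil(\ln k)/\varepsilon\rceil,\qquad d=\lceil(\beta/\varepsilon)^2\ln(2k+2)\rceil .$$
The probes are all points of $\Delta_k$ whose coordinates are multiples of $1/d$. Their number $m$ satisfies
$$\max\{k,d\}\le m\le\min\{k^d,(d+1)^k\}.$$
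Let $\eta=1/(cm)$ for a large even constant $c$, so that $\eta\le\varepsilon$ and $2\beta\le1/\eta$. Let $n\ge n_0=R$.

The row agents are the learners. On input $G'$, their solver returns $e_j$ for the first index $j$ that minimizes $\max_iG'_{ij}-c_j\cdot G'_{\cdot j}$.

A column agent keeps one register $w\in[0,1]^k$. It forms $\hat u$ as in Definition 2.1 and sets
$$w\leftarrow w+\eta^{200}(\hat u-w),$$
with the same truncation and rounding. It then redraws its flag and strategy as in step 3, with target $\mathrm{sm}(\beta w)$. Let $y(t)$ be the average target of the column agents, and define
$$Y(x)=\mathrm{sm}(\beta B^\top\tilde x),\qquad U(x)=A\,\widetilde{Y(x)},\qquad u(t)=A\,\widetilde{y(t)} .$$

**Condition (C1).** By (1),
$$|U(x)-U(x')|_\infty\le2\beta\,|B^\top(x-x')|_\infty\le|x-x'|_1/\eta .$$
Since $U$ is continuous, Kakutani's theorem gives a point $x_0$ with $\Psi_U(x_0)=0$. Draw $d$ independent samples from $x_0$. Their empirical distribution is a probe $c_j$. By Hoeffding's inequality and a union bound, with positive probability
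$$|B^\top(c_j-x_0)|_\infty\le\varepsilon/\beta\qquad\text{and}\qquad|(c_j-x_0)\cdot U(x_0)|\le\varepsilon .$$
For such a probe, $|U(c_j)-U(x_0)|_\infty\le2\varepsilon$, and hence $\Psi_U(c_j)\le5\varepsilon$.

If $|G'-G|_\infty\le\eta$, then the solver evaluates the gap of every probe to within $2\eta$. The probe it selects therefore has gap at most $\varepsilon_0=5\varepsilon+4\eta$. Its output is a unit vector $e_j$, and $U(Ce_j)=Ge_j$ by definition.

**Condition (C2).** This follows exactly as in (11). The same argument shows that, for $t\ge1$, the conditional mean of a column agent's estimate differs from $B^\top\tilde x(t)$ by at most $1/R$ in mean square.

**Condition (C3).** We first show that $x(t)$ moves slowly. One update changes each register entry of a row agent by at most
$$\rho=O(\Gamma\eta^{-2}/R)=O(\eta^{975}).$$
The share then changes by at most $\rho/\eta$. The function $W_Q$ changes on a set of measure $O(km\rho/\eta)$, so $b(Q)$ changes by $O(\eta^{-3}\rho)$. The schedule has $O(\eta^{-2})$ pieces, so by (1) it changes by $O(\eta^{-5}\rho)$ in $L^1$. The phase changes by at most $NM(k+1)\rho=O(\eta^{724})$.

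The target averages the schedule over an arc of length $\omega$. It therefore changes by $O(\eta^{724}/\omega)\le\eta^{600}$, and so
$$|x(t+h)-x(t)|_1\le\eta^{600}/n .$$

Now fix a column agent and a coordinate $j$, and let $e=w_j-(B^\top\tilde x)_j$. Apply (7) with $\gamma=\eta^{200}R$, so that $h\gamma=\eta^{200}/n$, and then account for the movement of $x$. For $t\ge1$ this gives
$$\mathbb E\,e(t+h)^2\le\Big(1-\frac{\eta^{200}}n\Big)\mathbb E\,e(t)^2+\frac{\eta^{200}}n\Big(\frac1R+2\eta^{196}\Big)+\frac{3\eta^{600}}n .$$
Thus $\mathbb E\,e(t)^2=O(\eta^{196})$ for $t\ge2$. By (1),
$$\mathbb E|u(t)-U(x(t))|_\infty\le\mathbb E|y(t)-Y(x(t))|_1=O(\beta k\eta^{98})\le\omega .\tag{13}$$

**Conclusion.** By (1) and the choice of $\beta$,
$$\Psi_{A,B}(x,Y(x))\le\Psi_U(x)+\varepsilon+O(\eta).$$
Apply (12) to each population and use (13). For $t\ge2$, the two empirical distributions are within $O(\eta)$ of $x(t)$ and $Y(x(t))$ in expectation. The function $\Psi_{A,B}$ is $O(1)$-Lipschitz. So Theorem 2.3 bounds the expected average gap over $H/h=nT$ steps by $O(\varepsilon)$, where $T=2R\eta^{-2}$. The memory is $O(km\log m)$ bits, and both $T$ and $n_0$ are polynomial in $m$. ∎

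## D Details on the Lower Bounds

We prove the three parts of Theorem 2.7 in order. For $0<\alpha\le1/4$, let $A^{(i)}$ be the game in which row $i$ is constantly $1/2+\alpha$ and all other entries are $1/2$. Its gap is $\alpha(1-\mu_i)$. In this game, an agent's payoffs do not depend on its opponents.

### D.1 States

Take $\alpha=1/(4L)$. In the games $A^{(1)}$ and $A^{(2)}$, the state of an agent is a Markov chain. Corresponding transition probabilities of the two chains differ by a factor of at most $(1-2\alpha)^{-1}$. So the chains have the same closed communicating classes. Start all agents in one such class, and let $\pi_1,\pi_2$ be the two stationary distributions on it.

We use the Markov chain tree theorem [AT89]. It states that the stationary probability of a state in an irreducible chain is proportional to the sum, over spanning trees directed towards that state, of the product of the transition probabilities on the tree. Hence $\pi_1$ and $\pi_2$ differ by a factor of at most $(1-2\alpha)^{-2L}\le4$.

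Let $z$ be the probability of holding strategy $2$ under $\pi_2$. The long-run average gap is $\alpha(1-z)$ in $A^{(2)}$, and at least $\alpha z/4$ in $A^{(1)}$. One of these is at least $\alpha/5$. Both are at most $\varepsilon$, by Definition 1.2 applied to consecutive windows. So $L\ge1/(20\varepsilon)$. ∎

### D.2 Time

Take $\alpha=4\varepsilon$, and fix an initial configuration and an agent. Let $\mathbb P_i$ be the law of this agent's history over $nT$ steps in $A^{(i)}$. Let $\mathbb P_0$ be its law when all entries are $1/2$, and let $N_i$ be the expected number of times it plays $i$ under $\mathbb P_0$. Then $\sum_iN_i=2T$.

The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)=-\tfrac12N_i\ln(1-4\alpha^2)\le3\alpha^2N_i .$$
By Pinsker's inequality and concavity, at every step of the window,
$$\frac1k\sum_i\mathbb P_i[\text{the agent holds }i]\le\frac1k+\alpha\sqrt{3T/k}.$$
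Stabilization requires the average of the left side, over agents and steps, to be at least $1-\varepsilon/\alpha=3/4$. Since $k\ge2$, we get $\alpha\sqrt{3T/k}\ge1/4$. That is, $T\ge k/(768\varepsilon^2)$. ∎

### D.3 A prescribed time

The vector $z$ of state frequencies changes by $O(1/n)$ per step. Its conditional drift is $(F_A(z)+O(1/n))/n$, where $F_A(z)$ is a polynomial in $z$ and $A$. By the standard law of large numbers for such chains [BW03], its value after $nT$ steps converges in probability to the solution of $\dot z=F_A(z)$ at time $T$. So the fraction of agents holding strategy $1$ has a limit $x(A)$, which is continuous in $A$.

Suppose that the limiting gap is below $1/8$ in every game. For $s\in[0,1]$, consider
$$A_s=\begin{pmatrix}s&0\\1-s&1\end{pmatrix}.$$
In $A_0$ the gap equals $x$, so $x(A_0)<1/8$. In every $A_s$, strategy $2$ has an advantage of at least $1/2$ at $x=1/4$, so the gap there is at least $1/8$. Thus $x(A_s)\ne1/4$ for all $s$, and continuity gives $x(A_1)<1/4$.

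The matrix $A_1$ is the identity, which is unchanged when the two strategies are exchanged. The same argument with the strategies exchanged gives $x(A_1)>3/4$, a contradiction. ∎
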